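\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{How large must the weights be in the exclusivity graph
approach to instrumental inequalities?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental inequalities test whether data can come from a valid instrument
and a classical latent cause. In the exclusivity graph approach of Poderini et
al., each inequality is a weighting of the vertices of a graph, and the search
for inequalities is restricted to cycles and other subgraphs with unit weights.
We study what is lost by bounding the weights. When the treatment has at least
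two values and the outcome at least three, unit weights detect every
nonclassical quantum correlation if and only if the instrument has at most two
values. For an $l$-valued instrument, a binary treatment and $2^l$ outcomes,
some quantum correlations can be detected with integer weights only if these
are doubly exponential in $l$, while weights $2^{2^{O(l\log l)}}$ always
suffice. If large treatment and outcome alphabets are allowed, large violations
are missed too. Integer weights of order $l$ are necessary and sufficient to
detect all quantum correlations that exceed some classical bound by $20\%$.
Under any fixed bound on the integer weights, undetected quantum correlations
can exceed a classical bound by a factor arbitrarily close to $e/(e-1)$, which
is the limit already set by Pearl's inequalities alone.
\end{abstract}

\section{INTRODUCTION}
An instrumental variable $X$ makes it possible to bound the effect of a
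treatment $A$ on an outcome $B$ when the two share a hidden cause. The
assumptions behind such bounds can be tested. Pearl \cite{pearl} gave the first
instrumental inequalities, Bonet \cite{bonet} showed that they are incomplete,
and K\'edagni and Mourifi\'e \cite{km} completed the list for binary $A$ and
$B$. For general finite alphabets the model has a description in terms of the
unobserved law of the potential outcomes \cite{song}, but the number of
inequalities needed on the observed probabilities is exponential
\cite{boushehrian}. The same tests serve a second purpose in physics, where
they can be violated by a quantum common cause \cite{chaves,himbeeck}.

Poderini, Chaves, Agresti, Carvacho and Sciarrino \cite{poderini} treated both
uses with the exclusivity graphs of \cite{csw}. Related graphs have since been
used in econometrics \cite{kaido}. An inequality is a choice of vertex weights,
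and its classical bound is a weighted independence number. Any weighted graph
that admits a quantum violation contains an induced odd cycle of length at
least five, or the complement of one. On this ground, \cite{poderini} confines
its analysis to cycles and unit weights. The argument is sound for deciding
whether a \emph{graph} leaves room for a violation. It leaves open whether unit
weights, or small weights, will detect a \emph{given} nonclassical
distribution. There is reason to hope so: the inequalities of
\cite{pearl,bonet}, the complete binary list of \cite{km}, and the
exponentially large family in \cite[Theorem 6]{boushehrian} can all be written
with unit weights.

Our aim is to show how far this hope fails, even for quantum correlations. Let
$X$, $A$ and $B$ have $l$, $m$ and $n$ values. For $m\ge2$ and $n\ge3$, unit
weights suffice exactly when $l\le2$, the case in which \cite{poderini} proved
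the graph perfect (Theorem~\ref{thm:unit}). For $m=2$ and $n=2^l$, the integer
weights needed are doubly exponential in $l$ (Theorem~\ref{thm:double}). With
large $m$ and $n$, small weights also miss violations of constant size, and
here our upper and lower bounds match (Theorem~\ref{thm:robust}).

The closest earlier result that we know concerns the Bell scenario. Faleiro,
Porto, Quintino and Hirsch \cite{faleiro} showed that some nonlocal quantum
behaviours violate no nonlocal game. In combinatorics, $0/1$ systems are known
to force very large coefficients \cite{alonvu}, and weighted and unweighted
independence ratios can be far apart \cite{dvorak}. Those constructions are
free to choose the system or the graph. Here the graph is dictated by the
causal structure, and the point to be detected has to be quantum. We know of no
earlier lower bound on the growth of the weights in this setting.

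We first recall the scenario and its graph, and collect two general facts about
bounded weights. We then state the three results and explain the constructions.
The longer proofs are in the supplemental material.

\section{INSTRUMENTAL CORRELATIONS AND THEIR EXCLUSIVITY GRAPH}
A \emph{correlation} is a conditional distribution $p(ab|x)$. A deterministic
\emph{strategy} is a pair of functions $f,g$, with $a=f(x)$ and $b=g(a)$. A
correlation is \emph{classical} if it is a mixture of strategies. It is
\emph{quantum} if
\[
p(ab|x)=\mathrm{tr}\big[\rho\,(M^x_a\otimes N^a_b)\big]
\]
for a finite-dimensional state $\rho$ and measurements $M^x$ of Alice and $N^a$
of Bob. Shared randomness can be included in $\rho$, so the quantum set is
convex and contains the classical one.

The exclusivity graph $G$ of \cite{poderini} has a vertex for each event
$ab|x$. Distinct events $ab|x$ and $a'b'|x'$ are adjacent if $x=x'$, or if
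$a=a'$ and $b\ne b'$. For real vertex weights $w$, the \emph{score} of $p$ is
$w\cdot p=\sum w(ab|x)p(ab|x)$. Classical correlations obey
\begin{equation}
w\cdot p\le\alpha(w):=\max_g\sum_x\max_a w(a\,g(a)|x).
\label{eq:ineq}
\end{equation}
For $w\ge0$, the bound $\alpha(w)$ is the weighted independence number of $G$.
Adding a constant to all weights with the same $x$ gives an equivalent
inequality. Since the classical set is a rational polytope, it is therefore
described by the inequalities \eqref{eq:ineq} with nonnegative integer weights.
We measure the size of a violation by
\[
R(p)=\max_{w\ge0,\;w\ne0}\frac{w\cdot p}{\alpha(w)},
\]
so that $p$ is nonclassical exactly when $R(p)>1$.

\section{INEQUALITIES OF BOUNDED HEIGHT}
Let $W\ge1$ be an integer. A weighting has \emph{height $W$} if its values lie
in $\{0,1,\dots,W\}$. A correlation \emph{passes height $W$} if it satisfies
\eqref{eq:ineq} for every such weighting. Passing height $1$ means satisfying
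the inequality of every induced subgraph of $G$. This includes Pearl's cliques,
Bonet's pentagon, and all longer cycles.

Adding treatments or outcomes of probability zero changes neither $R(p)$ nor
the heights that $p$ passes, because the old graph is an induced subgraph of
the new one. We may thus let the number of outcomes depend on the treatment,
and enlarge $m$ and $n$ freely.

The first fact limits what a bounded height can miss. The constant $e/(e-1)$
comes from the standard randomized rounding for satisfiability \cite{gw}, which
\cite{barman} used in a similar way for channel coding.

\begin{proposition}\label{prop:upper}
If a correlation $p$ passes height $W$, then
$R(p)\le\min\{e/(e-1),\,1+l/W\}$.
\end{proposition}

\begin{proof}
Pearl's inequalities give $\sum_b\max_xp(ab|x)\le1$ for each $a$. We can
therefore draw the values $g(a)$ independently, with
$\Pr[g(a)=b]\ge\max_xp(ab|x)$. Fix $w\ge0$, $x$ and $\tau>0$, and let $\theta$
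be the probability under $p(\cdot|x)$ of the events of weight at least $\tau$.
Then
\[
\Pr\big[\max_aw(a\,g(a)|x)\ge\tau\big]\ge1-e^{-\theta}\ge(1-1/e)\theta .
\]
Integrating over $\tau$ and summing over $x$ gives the first bound. For the
second, scale $w$ so that its largest entry is $W$. Then $\alpha(w)\ge W$ and
$w\cdot p\le\lfloor w\rfloor\cdot p+l\le\alpha(w)+l$.
\end{proof}

The second fact produces undetected correlations. It mixes a violation into the
centre of a face of the classical polytope, as is also done in \cite{faleiro}.

\begin{lemma}\label{lem:mix}
Let $w$ be a real weighting, $q$ a correlation with $w\cdot q>\alpha(w)$, and
$\mathcal D$ a nonempty set of strategies of score $\alpha(w)$. Suppose that
$q$ satisfies every inequality of height $W$ that is saturated by all
strategies in $\mathcal D$. Then some mixture of $q$ with a classical
correlation is nonclassical and passes height $W$.
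\end{lemma}

\begin{proof}
Let $c$ be the uniform mixture of $\mathcal D$. For every $\epsilon\in(0,1]$,
the correlation $(1-\epsilon)c+\epsilon q$ violates the inequality of $w$. An
inequality of height $W$ that is saturated by all of $\mathcal D$ holds at both
$c$ and $q$. The finitely many others are strict at $c$, so they hold for small
$\epsilon$.
\end{proof}

\section{QUANTUM CORRELATIONS THAT ESCAPE SMALL WEIGHTS}

\subsection{THE FIRST FAILURE OF UNIT WEIGHTS}
\begin{theorem}\label{thm:unit}
Let $m\ge2$ and $n\ge3$. If $l\le2$, every correlation that passes height $1$
is classical. If $l\ge3$, one maximally entangled pair of qubits and shared
randomness produce a nonclassical correlation that passes height $1$.
\end{theorem}

\begin{proof}
For $l\le2$ the graph is perfect \cite{poderini}. The stable set polytope of a
perfect graph is given by positivity and the clique inequalities
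\cite{chvatal}. A correlation that passes height $1$ is thus a mixture of
stable sets. By normalization each of them has one event for every $x$, and so
comes from a strategy.

For $l\ge3$ take the following weights, with all others zero:
\begin{equation}
\begin{array}{c|ccccc}
ab & 00 & 01 & 02 & 10 & 11\\ \hline
x=0 & 1 & 2 & 0 & 1 & 0\\
x=1 & 1 & 0 & 2 & 1 & 0\\
x=2 & 1 & 0 & 0 & 0 & 1
\end{array}
\label{eq:small}
\end{equation}
Each of the six choices $g(0)\in\{0,1,2\}$, $g(1)\in\{0,1\}$ gives the value
$3$ in \eqref{eq:ineq}, so $\alpha(w)=3$. Let $\mathcal D$ consist of all
strategies of score $3$ that use one of these choices.

To define $q$, let the parties share $(|00\rangle+|11\rangle)/\sqrt2$. For
$a=0$, Bob measures $\sigma_z$ and reports the results $+1,-1$ as $b=1,2$. For
$a=1$, he measures $\sigma_x$ and reports them as $b=0,1$. For $x=0,1$, Alice
measures $(2(-1)^x\sigma_z-\sigma_x)/\sqrt5$ and reports $+1,-1$ as $a=0,1$.
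For all other $x$ she outputs $a=1$. Then
\[
w\cdot q=2\cdot\frac{3+\sqrt5}{4}+\frac12=2+\frac{\sqrt5}{2}>3 .
\]

Suppose that all of $\mathcal D$ saturates the inequality of a weighting $w'$.
If $w(0b|x)=w(1c|x)$ for two of the five columns, then $\mathcal D$ contains
two strategies that differ only by exchanging these events. Hence
$w'(0b|x)=w'(1c|x)$. After subtracting a constant from each row, $w'$ therefore
vanishes in these columns wherever $w$ does, including all rows $x\ge3$. It has
a common value $r_x$ on the entries $1$ of row $x$, and a value $s_x$ on the
entry $2$. Equality of the scores gives
\[
r_0+r_1+r_2=s_0+r_1=s_0+r_2=r_0+s_1=s_1+r_2 .
\]
It follows that $r_0=r_1=r_2=r$ and $s_0=s_1=2r$. If $w'$ has height $1$, both
$r$ and $2r$ lie in $\{0,\pm1\}$, so $r=0$. Then $w'$ is constant on the five
columns in each row, and $w'\cdot q=\alpha(w')$. Lemma~\ref{lem:mix} applies.
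\end{proof}

The inequality \eqref{eq:small} is small enough to be found by facet
enumeration, and we claim no priority for the inequality itself. The next two
results concern growth, which enumeration cannot settle.

\subsection{DOUBLY EXPONENTIAL WEIGHTS}
\begin{theorem}\label{thm:double}
\textup{(a)} Let $l\ge7$, $m\ge2$ and $n\ge2^l$. One maximally entangled pair
of qubits and shared randomness produce a nonclassical correlation that passes
every height below $2^{\lfloor 2^l/96\rfloor}$.

\textup{(b)} For all $l,m,n$, every correlation that passes height
$((l+1)!)^{l2^l}\,(l!)!=2^{2^{O(l\log l)}}$ is classical. For $m=2$ and
$n=2^l$, height $2^{O(l^22^l)}$ is enough.
\end{theorem}

For $m=2$ and $n=2^l$, the least height $W$ that detects all nonclassical
quantum correlations thus satisfies $\log_2\log_2W=l+O(\log l)$.

The idea is that, with a binary treatment, Alice's functions $f$ are the
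vertices of a cube. A function $\phi$ on the cube defines an inequality whose
outcomes are affine lower bounds on $\phi$ and on $-\phi$. A two-dimensional
face on which $\phi$ is not affine carries a copy of the CHSH inequality
\cite{chsh}. By requiring $\phi$ to be affine on suitable other faces, we force
its second differences to double repeatedly along a Hamiltonian path.

\subsection{LARGE VIOLATIONS}
By Proposition~\ref{prop:upper}, the violations in Theorem~\ref{thm:double} are
necessarily tiny when $l$ is large. One might still expect small weights to
catch every substantial violation. In fact the first bound of
Proposition~\ref{prop:upper} is optimal, and the second has the right
dependence on $l$.

\begin{theorem}\label{thm:robust}
\textup{(a)} For every $W$ and $\epsilon>0$, there are $l,m,n$ and a quantum
correlation $p$ that passes height $W$ and has $R(p)\ge e/(e-1)-\epsilon$.

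\textup{(b)} There are absolute constants $C$ and $m_0$ with the following
property. For every $W$ and every $l\ge CW$, there is a quantum correlation
$p$, with $l$ instrument values, $m_0$ treatments and finitely many outcomes,
that passes height $W$ and has $R(p)\ge6/5$.
\end{theorem}

Part (a) says that, measured by the worst undetected violation, all
inequalities of a fixed height together do no better than Pearl's. By part (b)
and Proposition~\ref{prop:upper}, the height needed to detect every quantum
correlation with $R\ge6/5$, for arbitrary $m$ and $n$, is $\Theta(l)$.

The construction starts from a set of agreement tests that quantum parties pass
perfectly and classical parties mostly fail. The values on which they must
agree are then secret-shared among the instrument values. These are arranged in
levels of very different sizes. One complete level, together with a few values
from the larger levels, reveals nothing about the secrets and can be simulated
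classically. A violation appears when the levels receive equal total weight,
which bounded weights cannot provide directly. An inequality could try to
imitate a small weight by rewarding only a rare set of outcomes. We rule this
out by making rare events almost disjoint in the classical simulation, so that
a classical Alice collects nearly all of their reward.

\section{DISCUSSION}
Odd cycles and their complements decide whether an exclusivity graph is
perfect. We have shown that they, and unit weights in general, do not decide
whether quantum instrumental data are classical. For non-binary outcomes the
failure begins at three instrument values. With large outcome alphabets, exact
detection needs doubly exponential weights, while weights of order $l$ are the
right scale for violations by a factor $6/5$. Rounding the weights to a
multiple of $l$ levels is therefore safe up to a small error, whereas fixing
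them in advance can lose everything gained over Pearl's test.

The examples in Theorem~\ref{thm:robust} are far too large for an experiment,
and we have not optimized them. The inequality that they violate has weights
that depend only on the level, so it can be read as a game with a very
nonuniform instrument. This is not possible for \eqref{eq:small}, which needs
three distinct weights at one instrument value. Our lower bounds do not cover
binary outcomes with three or more treatments. It also remains open whether the
factor $\log l$ in the first bound of Theorem~\ref{thm:double}(b) is needed.

\clearpage
\section*{SUPPLEMENTAL MATERIAL}

\subsection*{Flat squares can force repeated doubling}
A \emph{square} $\Gamma$ is a two-dimensional face of $\{0,1\}^d$. For a
function $\phi$ on the cube, write
\[
\Delta_\Gamma\phi=\phi(11)-\phi(10)-\phi(01)+\phi(00)
\]
in the two free coordinates of $\Gamma$. We call $\phi$ \emph{flat} on $\Gamma$
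if $\Delta_\Gamma\phi=0$, that is, if it is affine there.

\begin{lemma}\label{lem:squares}
Let $d\ge5$ and $K=\lfloor2^{d-3}/3\rfloor$. There are squares
$\Gamma_0,\Gamma_1$ and a family $\mathcal F$ of at most $10\cdot2^{d-3}$
squares such that:
\begin{enumerate}
\item[(i)] every $\phi$ that is flat on $\mathcal F$ has
$\Delta_{\Gamma_1}\phi=2^K\Delta_{\Gamma_0}\phi$;
\item[(ii)] some $\phi$ that is flat on $\mathcal F$ has
$\Delta_{\Gamma_0}\phi=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_0,\dots,z_{3K-1}$ be the start of a Hamiltonian path in $\{0,1\}^{d-3}$.
\emph{Layer} $r$ is the cube $\{0,1\}^3\times\{z_r\}$, with coordinates
$f_1,f_2,f_3$. Within a layer, let $D_i^s$ be the value of $\Delta\phi$ on the
face $f_i=s$. The difference $\tau=D_i^1-D_i^0$ is the coefficient of
$f_1f_2f_3$ in the multilinear expansion of $\phi$, so it does not depend on
$i$.

To \emph{glue} a face of layer $r$ to the previous layer, we put in
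$\mathcal F$ the four squares $E\times\{z_{r-1},z_r\}$, where $E$ runs over the
edges of that face. Flatness on them makes $\Delta\phi$ on that face the same
in both layers. The family $\mathcal F$ is given by the following rules, which
contribute at most ten squares per layer.
\begin{center}
\begin{tabular}{ccc}
\toprule
$r\bmod3$ & faces of layer $r$ put in $\mathcal F$ & faces glued, if $r>0$\\
\midrule
0 & $f_1=0$, \ $f_2=0$ & $f_2=1$\\
1 & $f_3=0$, \ $f_3=1$ & $f_1=1$, \ $f_2=1$\\
2 & $f_1=0$ & $f_1=1$, \ $f_2=0$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Gamma_0$ and $\Gamma_1$ be the faces $f_2=1$ of the first and last layer.

Suppose that $\phi$ is flat on $\mathcal F$ and that $D_2^1=N$ in layer $3j$.
In that layer $\tau=N$, and so $D_1^1=N$. In layer $3j+1$ we have $\tau=0$ and
$D_1^1=D_2^1=N$, so $D_2^0=N$. In layer $3j+2$ we have $D_1^0=0$ and
$D_1^1=D_2^0=N$, so $\tau=N$ and $D_2^1=2N$. Gluing carries this value to layer
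$3j+3$. This proves (i).

For (ii), put $\phi=f_1f_2f_3$ on layer $0$. Obtain each further layer by
copying the previous one and changing a few values to flatten the faces in the
middle column. Change the values at $000$ and $001$ if $r\equiv1$, at $010$ if
$r\equiv2$, and at $001$ and then $101$ if $r\equiv0$. None of these vertices
lies on a face being glued, so the gluing squares are flat. Put $\phi=0$
outside the layers.
\end{proof}

\subsection*{A binary treatment can require doubly exponential height}
We prove Theorem~\ref{thm:double}(a). Put $d=l-2$, so that
$K=\lfloor2^l/96\rfloor$. The instrument values are $1,\dots,d$ and two dummy
values $\star_0,\star_1$, a device taken from \cite{himbeeck}. Extend each
$f\in\{0,1\}^d$ by $f(\star_a)=a$. The strategy $(f,b,c)$, in which $g(0)=b$
and $g(1)=c$, has score $U_b(f)+V_c(f)$, where
\begin{equation}
U_b(f)=w(0b|\star_0)+\sum_{x=1}^d(1-f_x)\,w(0b|x),\qquad
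V_c(f)=w(1c|\star_1)+\sum_{x=1}^df_x\,w(1c|x).
\label{eq:affine}
\end{equation}
Any affine functions $U_b,V_c$ arise in this way from real weights.

\paragraph{The inequality.}
Take $\phi$ from Lemma~\ref{lem:squares}(ii). An affine lower bound on $\phi$
or $-\phi$ over a face extends to an affine lower bound over the whole cube:
subtract a large multiple of the Hamming distance to the face, which is an
affine function. We can therefore choose outcomes with $U_b\le\phi$ and
$V_c\le-\phi$ as follows.
\begin{itemize}
\item For each vertex $f$, take outcomes $b_f,c_f$ with $U_{b_f}(f)=\phi(f)$
and $V_{c_f}(f)=-\phi(f)$.
\item For each square in $\mathcal F$, take an outcome $b$ with $U_b=\phi$ on
that square.
\item On $\Gamma_0$, replace each free coordinate $f_x$ by the sign
$(-1)^{f_x}$, and call the two signs $A_1,A_2$. Then
$\phi=\lambda+A_1A_2/4$ on $\Gamma_0$, with $\lambda$ affine. Take outcomes
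$b_\pm,c_\pm$ such that, on $\Gamma_0$,
\[
U_{b_\pm}=\lambda+\tfrac14\big(\pm(A_1+A_2)-1\big),\qquad
V_{c_\pm}=-\lambda+\tfrac14\big(\pm(A_1-A_2)-1\big).
\]
These are lower bounds because $\pm A_1A_2=|A_1\pm A_2|-1$. Each is attained at
three vertices of $\Gamma_0$.
\end{itemize}
Each treatment has at most $2^d+10\cdot2^{d-3}+2\le2^l$ outcomes. Give the
remaining events $1c|\star_0$ and $0b|\star_1$ a sufficiently negative weight.
Then $\alpha(w)=0$. Let $\mathcal D$ be the set of strategies $(f,b,c)$ with
$U_b(f)=\phi(f)=-V_c(f)$.

\paragraph{The quantum violation.}
For the two instrument values that are free in $\Gamma_0$, Alice performs the
optimal CHSH measurements on a maximally entangled pair. For all others she
outputs the value that $f$ takes on $\Gamma_0$. Bob performs his optimal CHSH
measurement $B_a$, and reports its sign as $b_\pm$ or $c_\pm$. Call the
resulting correlation $q$.

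The sixteen strategies $(f,b_\pm,c_\pm)$ with $f\in\Gamma_0$ are indexed by
signs $A_1,A_2,B_0,B_1$. Put $S=B_0(A_1+A_2)+B_1(A_1-A_2)$. Then $q$ is their
affine combination with coefficients $(1+S/\sqrt2)/16$, as one sees by taking
the marginal of each pair $(A_i,B_a)$. These strategies have scores $(S-2)/4$,
and $S^2=4$. Hence $w\cdot q=(\sqrt2-1)/2>0$.

\paragraph{Smaller heights.}
Let $w'$ have height $W=2^K-1$, and suppose that all of $\mathcal D$ saturates
its inequality. Define $U'_b,V'_c$ from $w'$ by \eqref{eq:affine}, and put
\[
\phi'(f)=U'_{b_f}(f)=\alpha(w')-V'_{c_f}(f).
\]
The strategies $(f,b,c_f)$ show that $U'_b\le\phi'$, with equality wherever
$U_b=\phi$. Likewise $V'_c\le\alpha(w')-\phi'$, with equality wherever
$V_c=-\phi$. In particular $\phi'$ is flat on $\mathcal F$. It is also integer
valued.

Let $f'$ be obtained from $f$ by raising $f_x$ from $0$ to $1$. Comparing
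$\phi'$ with $U'_{b_f}$ and with $U'_{b_{f'}}$ gives
\[
-W\le-w'(0b_f|x)\le\phi'(f')-\phi'(f)\le-w'(0b_{f'}|x)\le0 .
\]
So $|\Delta_\Gamma\phi'|\le W<2^K$ for every square $\Gamma$. By
Lemma~\ref{lem:squares}(i), the integer $\Delta_{\Gamma_0}\phi'$ must vanish.

Affine functions that agree at three vertices of a square agree at the fourth.
Thus $U'_{b_\pm}=\phi'$ and $V'_{c_\pm}=\alpha(w')-\phi'$ on all of $\Gamma_0$.
All sixteen strategies then have score $\alpha(w')$, and so does their affine
combination $q$. Lemma~\ref{lem:mix} completes the proof. \qed

\subsection*{The height needed is bounded in terms of $l$ alone}
We prove Theorem~\ref{thm:double}(b). A nonclassical $p$ has $w\cdot p>1$ for
some vertex $w$ of the polytope $\mathcal P=\{w\ge0:\alpha(w)\le1\}$. The
entries of $w$ lie in $[0,1]$, so it is enough to bound their common
denominator. A vertex solves a nonsingular $0/1$ system of order $N=lmn$.
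Hadamard's bound $N^{N/2}$ on its determinant gives the claim for $m=2$ and
$n=2^l$.

In general, assume $m\ge l$ by adding treatments of weight zero. For nonempty
$S\subseteq\{1,\dots,l\}$, put $F_a(S)=\max_b\sum_{x\in S}w(ab|x)$. For each
$S$, rank the treatments by decreasing $F_a(S)$. Let $\iota(a,S)$ be the
smaller of $l$ and the rank of $a$. Keeping $\iota$ fixed, introduce at most
$l2^l$ variables $y_{S,i}\in[0,1]$, and let $\mathcal P'$ be the polytope of
pairs $(u,y)$ with $u\ge0$ and
\[
\sum_{x\in S}u(ab|x)\le y_{S,\iota(a,S)}\quad\text{for all }a,b,S,\qquad
\sum_{a\in\mathrm{im}f}y_{f^{-1}(a),\,\iota(a,f^{-1}(a))}\le1
\quad\text{for all }f .
\]
Every such $u$ lies in $\mathcal P$.

The pair $(w,y)$ lies in $\mathcal P'$ when $y_{S,i}$ is the $i$-th largest of
the values $F_a(S)$. Only the last constraint needs checking. If $f$ sends a
block $S$ to a treatment of rank above $l$, move that block to a treatment of
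rank at most $l$ that the other blocks do not use. This is possible because
there are at most $l-1$ other blocks, and it does not decrease the sum. After
these moves the sum has the form $\sum_aF_a(S_a)$ for a partition $(S_a)$,
which is at most $\alpha(w)\le1$.

Since $w$ is a vertex of $\mathcal P$, the points of $\mathcal P'$ with $u=w$
form a nonempty face. Choose a vertex $(w,y)$ of that face. For each $(a,b)$,
the tight constraints have rank $l$ in the variables $u(ab|\cdot)$, as
otherwise these variables could be perturbed on their own. Choose $l$
independent ones. They read $A_{ab}\,u(ab|\cdot)=\psi_{ab}$, where $A_{ab}$ is
a nonsingular $0/1$ matrix and each entry of $\psi_{ab}$ is zero or a
coordinate of $y$.

Eliminating $u$ from the other tight constraints leaves a system in $y$ with a
unique solution. A $0/1$ determinant of order $l$ is at most $l!$ in absolute
value. By Cramer's rule, each equation can thus be written with an integer
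right-hand side and integer coefficients whose absolute values sum to at most
$(l+1)!$. So $y$ has a common denominator $D\le((l+1)!)^{l2^l}$. Every
$\det A_{ab}$ divides $(l!)!$, so $D\,(l!)!$ is a common denominator of $w$.
\qed

\subsection*{Building a correlation with a secret-shared violation}
The rest of the supplement proves Theorem~\ref{thm:robust}. The passage from
agreement tests to the constant $1-1/e$ follows Feige's reduction for maximum
coverage \cite{feige}. The hiding uses Shamir's scheme \cite{shamir} together
with secret sharing from random codes \cite{chen}. Levels of rapidly growing
size play a similar role in \cite{dvorak}.

Fix $W$, a number $\delta\in(0,1/2)$, and integers $t\ge2$ and $2\le k\le2^t$.
Let $\F$ be the field with $Q=2^t$ elements, identified with $\{0,1\}^t$, and
fix distinct $\xi_1,\dots,\xi_k\in\F$.

\paragraph{Agreement tests.}
The magic square \cite{mermin,peres} prescribes a parity for each of the six
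\emph{lines} (rows and columns) of a $3\times3$ grid, so that no filling of the
grid with bits meets all six. With two maximally entangled pairs of qubits,
Alice can measure any cell and Bob any line. Bob's result is uniform over the
four fillings of his line with the right parity. It agrees with Alice's bit
whenever her cell lies on his line.

Our treatments $a$ are the $t$-tuples of lines. For a $t$-tuple $z$ of cells,
write $z\in a$ if each cell lies on the corresponding line. The set
$\mathcal A_z=\{a:z\in a\}$ has $Q$ elements. A \emph{filling} $\beta$ of $a$
fills each of its $t$ lines with the right parity. It assigns a value
$\beta(z)\in\F$ to each $z\in a$.

There are numbers $\epsilon_t\to0$ such that, for any choice of fillings
$(\beta_a)$,
\begin{equation}
\Pr\big[\beta_a(z)=\beta_{a'}(z)\big]\le\epsilon_t ,
\label{eq:raz}
\end{equation}
where $z$ is uniform and $a,a'$ are independent and uniform in $\mathcal A_z$.
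To see this, consider the game in which two players each receive an independent
random line through a random cell, and fill it with the right parity. They win
if their lines are equal or their fillings agree at the crossing. A perfect
classical strategy would fill the whole grid, so the classical value is below
$1$. By the parallel repetition theorem \cite{raz}, the best classical
probability of winning all of $t$ independent copies of such a game tends to
zero. This gives \eqref{eq:raz}.

\begin{lemma}\label{lem:code}
For each $K\ge1$ there are vectors $c_1,\dots,c_{tK}\in\F^{2K+2}$ such that:
\begin{enumerate}
\item[(i)] any $K$ of them, together with $(1,0,\dots,0)$, are linearly
independent;
\item[(ii)] for each $\omega\ne0$, we have $c_j\cdot\omega=0$ for at most a
fraction $5/t$ of the indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly. There are $2^{tK}=Q^K$ sets of
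indices. Property (i) fails with probability at most
$Q^K\sum_{j=1}^KQ^{j-2K-2}\le1/Q$. The probability that some $\omega\ne0$ is
orthogonal to $3K+3$ of the vectors is at most $Q^{2K+2}Q^KQ^{-3K-3}=1/Q$.
Finally, $2/Q<1$ and $3K+2\le5K$.
\end{proof}

\paragraph{Levels.}
For each level $i=1,\dots,k$, take vectors $c_{ij}$ from Lemma~\ref{lem:code}
with $K=K_i$. The sizes are defined recursively. Put $\varrho=1-2\delta/t$,
$\nu=(1-\varrho^2)/(1+\varrho^2)$, $l_0=0$, $K_1=1$, and
\begin{equation}
l_i=l_{i-1}+9^t\,tK_i\,Q^Q,\quad
M_i=Q^{(2K_i+2)9^t},\quad
\gamma_i=\Big(\frac{\delta}{Q^2M_i^2}\Big)^{1/\nu},\quad
K_{i+1}=\Big\lceil\frac{Wl_i}{\delta\gamma_i}\Big\rceil .
\label{eq:sizes}
\end{equation}
The sequence $K_i$ is increasing.

\paragraph{Outcomes and instrument values.}
An outcome $b$ of treatment $a$ consists of a filling $\beta$ of $a$ and a
vector $\omega_{zi}\in\F^{2K_i+2}$ for each $z\in a$ and each level $i$. For
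each $z$, the first coordinates must have the form
\begin{equation}
(\omega_{zi})_1=r_z+\xi_i\,\beta(z)\qquad(i=1,\dots,k)
\label{eq:share}
\end{equation}
for some $r_z\in\F$. A uniform outcome is obtained by choosing $\beta$, the
$r_z$ and all remaining coordinates independently and uniformly. Every
treatment has the same number $n$ of outcomes.

An instrument value is a tuple $x=(i,z,j,h)$, where $i$ is a level, $z$ is a
tuple of cells, $1\le j\le tK_i$, and $h$ is any map from $\F$ to
$\mathcal A_z$. There are $l_i$ values of level at most $i$. Call the event
$ab|x$ \emph{winning} if
\[
z\in a\qquad\text{and}\qquad h(c_{ij}\cdot\omega_{zi})=a .
\]
Let $p_0$ equal $1/n$ on winning events and zero elsewhere.

This $p_0$ is a quantum correlation. The parties share $2t$ entangled pairs.
For every $z$ they also share uniform values of $r_z$ and of all coordinates of
the $\omega_{zi}$ except the first. Alice measures the cells $z$, completes
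$\omega_{zi}$ by using her result in place of $\beta(z)$ in \eqref{eq:share},
and outputs $h(c_{ij}\cdot\omega_{zi})$. Bob measures the lines of $a$ and
completes his vectors by \eqref{eq:share}. For each fixed $a\in\mathcal A_z$,
this measurement gives a uniform outcome $b$, whose vector $\omega_{zi}$ equals
Alice's. So her output is $a$ exactly when $ab|x$ is winning.

\subsection*{Equal total weights on the levels give a large violation}
Let $w_*$ give weight $1/(k(l_i-l_{i-1}))$ to each winning event of level $i$,
and zero to all other events. Then $w_*\cdot p_0=1$. We claim that
\begin{equation}
\alpha(w_*)\le1-\frac1e\Big(1-\epsilon_t-\frac1k-\frac5t\Big).
\label{eq:sound}
\end{equation}

Fix an outcome $g(a)$ for each treatment. Given $(i,z,j)$ and $s\in\F$, let
$\mu_s$ be the fraction of $a\in\mathcal A_z$ whose outcome has
$c_{ij}\cdot\omega_{zi}=s$. Alice has a winning treatment exactly when, for
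some $s$, the treatment $h(s)$ is among those counted by $\mu_s$. For uniform
$h$ this has probability
\[
1-\prod_s(1-\mu_s)\le1-\frac1e\Big(1-\sum_s\mu_s^2\Big).
\]
Here we used $1-\mu\ge e^{-\mu}(1-\mu^2)$ and $\sum_s\mu_s=1$.

The sum $\sum_s\mu_s^2$ is the probability that two independent treatments
$a,a'\in\mathcal A_z$ give the same value of $c_{ij}\cdot\omega_{zi}$. Suppose
that their fillings differ at $z$. By \eqref{eq:share}, their vectors
$\omega_{zi}$ then coincide for at most one level $i$. At every other level,
Lemma~\ref{lem:code}(ii) allows equal values for at most a fraction $5/t$ of
the indices $j$. By \eqref{eq:raz}, the mean of $\sum_s\mu_s^2$ over uniform
$z$, uniform $i$ and then uniform $j$ is at most $\epsilon_t+1/k+5/t$. This
proves \eqref{eq:sound}.

\subsection*{No inequality of height $W$ detects the violation}
\begin{lemma}\label{lem:hide}
Every weighting $w$ of height $W$ satisfies
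$\alpha(w)\ge(1-\delta)^2\,w\cdot p_0$.
\end{lemma}

\begin{proof}
For an instrument value $x$ and $\tau\in\{1,\dots,W\}$, let $S_a^{x\tau}$ be
the set of outcomes $b$ for which $ab|x$ is winning and has weight at least
$\tau$. Put
\[
\theta_{x\tau}=\frac1n\sum_a|S_a^{x\tau}|,\qquad
T=w\cdot p_0=\sum_{x,\tau}\theta_{x\tau}.
\]
For any random choice of outcomes $(B_a)$, formula \eqref{eq:ineq} gives
\begin{equation}
\alpha(w)\ge\sum_{x,\tau}\Pr\big[B_a\in S_a^{x\tau}\text{ for some }a\big].
\label{eq:layers}
\end{equation}

\emph{Choosing what to simulate.}
Let $u$ be the largest level with $Wl_{u-1}\le\delta T$. The levels below $u$
contribute at most $\delta T$ to $T$. Let $J$ be the set of triples $(i,z,j)$
with $i>u$ such that $\theta_{x\tau}>\gamma_u$ for some $x=(i,z,j,h)$ and some
$\tau$. If $u=k$, then $J$ is empty. Otherwise $T<Wl_u/\delta$, and so
$|J|\le T/\gamma_u\le K_{u+1}$.

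The \emph{view} of an outcome of treatment $a$ consists of the vectors
$\omega_{zu}$ with $z\in a$, and the values $c_{ij}\cdot\omega_{zi}$ with
$(i,z,j)\in J$ and $z\in a$. The view of a uniform outcome is uniform. Indeed,
given $\beta$, the vectors $\omega_{zu}$ are independent and uniform, because
the $r_z$ are. Given these vectors as well, the $\omega_{zi}$ with $i>u$ are
independent and uniform apart from their fixed first coordinates. The view
contains at most $K_{u+1}\le K_i$ values from each of them. These are
independent and uniform by Lemma~\ref{lem:code}(i).

\emph{The classical model.}
Draw uniform vectors $\Omega=(\Omega_z)_z$ in $\F^{2K_u+2}$, so that $\Omega$
takes $M_u$ values. Independently draw a uniform $\Xi\in\F^J$. For each
treatment $a$, independently form a copy $\Xi^a$ of $\Xi$ by flipping each bit
with probability $\delta/t$. Then, independently for each $a$, draw $B_a$
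uniformly among the outcomes whose view agrees with $(\Omega,\Xi^a)$.

By the previous step each $B_a$ is uniform, so
$\sum_a\Pr[B_a\in S_a^{x\tau}]=\theta_{x\tau}$. Since $\Xi$ is uniform, the
flips used for $a$ are independent of $(\Omega,\Xi^a)$, and hence of $B_a$.

We show that for every $x=(i,z,j,h)$ with $i\ge u$, and every $\tau$, the
probability in \eqref{eq:layers} is at least $(1-\delta)\theta_{x\tau}$. Write
$E_a$ for the event $B_a\in S_a^{x\tau}$, and $\theta=\theta_{x\tau}$.

\emph{Case 1: $i=u$.} The event $E_a$ implies $a=h(c_{uj}\cdot\Omega_z)$. The
events are therefore disjoint, and their union has probability $\theta$.

\emph{Case 2: $(i,z,j)\in J$.} Let $E'_a$ be the event that $E_a$ holds and
none of the $t$ bits of $\Xi_{izj}$ was flipped for $a$. Then
$\Pr[E'_a]\ge(1-\delta)\Pr[E_a]$. The events $E'_a$ are disjoint, since $E'_a$
implies $a=h(\Xi_{izj})$. Their union has probability at least
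$(1-\delta)\theta$.

\emph{Case 3: $i>u$ and $(i,z,j)\notin J$.} Here $\theta\le\gamma_u$. Let
$N_\varrho$ be the operator that averages a function of uniform bits over
independent flips of probability $(1-\varrho)/2=\delta/t$. Bonami's inequality
\cite{bonami} states that $\|N_\varrho F\|_2\le\|F\|_{1+\varrho^2}$. For
$0\le F\le1$ it gives
\[
\E\,(N_\varrho F)^2\le(\E F)^{1+\nu}.
\]
Fix $\Omega$, and let $F_a(\eta)=\Pr[E_a\mid\Omega,\,\Xi^a=\eta]$. Each value of
$\Omega$ has probability $1/M_u$, so $\E F_a\le M_u\theta$. Given
$(\Omega,\Xi)$, the events $E_a$ are independent, with probabilities
$(N_\varrho F_a)(\Xi)$. By the Cauchy--Schwarz inequality and averaging over
$\Omega$,
\[
\Pr[E_a\cap E_{a'}]\le(M_u\theta)^{1+\nu}\qquad(a\ne a').
\]
Only the $Q$ treatments in $\mathcal A_z$ contribute, and $\nu<1$. Bonferroni's
inequality and \eqref{eq:sizes} now give
\[
\Pr\Big[\bigcup_aE_a\Big]\ge\theta-Q^2M_u^2\,\theta^{1+\nu}
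\ge(1-\delta)\theta .
\]

Summing over the levels $i\ge u$ in \eqref{eq:layers} yields
$\alpha(w)\ge(1-\delta)(T-\delta T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Add a treatment $\bot$ with a single outcome. Alice follows the strategy for
$p_0$ with probability $(1-\delta)^2$, and otherwise outputs $\bot$. We may
also add any number of instrument values, at which she always outputs $\bot$.
Call the resulting quantum correlation $p$.

Let $w$ have height $W$ on the enlarged graph, and let $v_x$ be the weight of
the event with treatment $\bot$ at $x$. On the original graph, the weighting
$w'(ab|x)=\max\{w(ab|x)-v_x,0\}$ has height $W$. By Lemma~\ref{lem:hide},
\[
w\cdot p\le\sum_xv_x+(1-\delta)^2\,w'\cdot p_0
\le\sum_xv_x+\alpha(w')\le\alpha(w).
\]
The last step holds because a classical Alice can take the better of $\bot$ and
her best other treatment at each $x$. Thus $p$ passes height $W$.

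Extending $w_*$ by zeros and using \eqref{eq:sound}, we get
\[
R(p)\ge\frac{(1-\delta)^2}{1-e^{-1}\,(1-\epsilon_t-1/k-5/t)} .
\]
Taking $k$ and $t$ large and $\delta$ small proves (a).

For (b), take $k=2$. As $t\to\infty$ and $\delta\to0$, the bound tends to
$2e/(2e-1)>1.22$. Fix $t$ and $\delta$ for which it is at least $6/5$, and put
$m_0=6^t+1$. In \eqref{eq:sizes}, the numbers $l_1$ and $\gamma_1$ are now
absolute constants. Hence $K_2=O(W)$, and $l_2\le CW$ for an absolute constant
$C$. The added instrument values cover every $l\ge CW$.
\end{proof}

\end{document}
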